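\documentclass{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\pmb{1}}
\newcommand{\tp}{^\intercal}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nullhyp}{\mathrm{H}_0}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\AdaptGOF}{\texttt{LocalAdaptGOF}}
\newcommand{\StopGOF}{\texttt{LocalStopGOF}}
\newcommand{\StopIND}{\texttt{LocalStopIND}}

\title{Local Private Hypothesis Testing:\\ Optimal Power and the Value of Interaction}
\author{Claude}
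\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaboardi and Rogers designed three locally private chi-square goodness of fit tests and computed their asymptotic power. Later work found the optimal sample size up to constant factors. We find the sharp asymptotics, at a fixed significance level and vanishing Type II error, over all locally private protocols, including fully interactive ones. In fixed dimension we determine the optimal power to second order for every null hypothesis, norm and privacy parameter. In high dimension we determine the exact leading constant of the sample complexity of goodness of fit and independence testing. Our goodness of fit tests use two rounds, and one round does not suffice: in high dimension every noninteractive test, even with public coins, needs more than $4.6$ times as many individuals.
\end{abstract}

\section{Introduction}
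An analyst who checks a model against categorical data has to decide how many people to survey, and this depends on the power of the test. When the data is sensitive and no curator is trusted, each person randomizes their record before reporting it. This is the \emph{local model} of differential privacy. The analyst must then choose the randomizers as well as the test statistic.

\citet{GR17} built chi-square tests from three randomizers: noise addition, the exponential mechanism, and bit flipping. For $n$ individuals, $d$ categories and alternatives at distance of order $1/\sqrt n$, they showed that each statistic converges to a noncentral chi-square $\chi^2_{d-1}(\lambda)$, and they found that none of the three has the largest noncentral parameter $\lambda$ in all regimes. At level $\alpha$, such a limit gives power
\begin{equation}
\Phi\left(\sqrt\lambda-\sqrt{\chi^2_{d-1,1-\alpha}}+o(1)\right)\qquad\text{as }\lambda\to\infty,
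\label{eq:classical}
\end{equation}
where $\Phi$ is the normal distribution function. Power is thus governed by the noncentral parameter and by a \emph{penalty}, here about $\sqrt d$, for the degrees of freedom.

We determine the best possible value of both quantities among all $\epsilon$-locally private tests. For every null hypothesis and every norm used to measure the distance to the alternative, the optimal worst case power is $\Phi(\sqrt\lambda-q+o(1))$, where $\lambda$ and $q$ come from a finite dimensional convex game (Theorem~\ref{thm:main}). It is attained by a test \AdaptGOF{} in which a vanishing fraction of the individuals answer in a second round. For the uniform null and Euclidean distance, no noninteractive test with the optimal $\lambda$ improves on the penalty in \eqref{eq:classical}. Our penalty $q$ is strictly smaller for every $d\ge3$, and it tends to $1$ as $d\to\infty$.

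We then let the dimension grow. We show that detecting every alternative at $\ell_1$ distance $\gamma\le1/2$ with Type II error $\delta$ takes
\begin{equation}
n=(1+o(1))\,\frac{2d\ln(1/\delta)}{\gamma^2\sinh^2(\epsilon/2)}
\label{eq:samples}
\end{equation}
individuals for the hardest null, as $d\to\infty$ and $\delta\to0$ at arbitrary relative rates (Theorem~\ref{thm:high}). A simple two round test, \StopGOF, attains this. If $d\to\infty$ first, every noninteractive test needs more than $4.6$ times as many individuals (Theorem~\ref{thm:NI}). A third test, \StopIND, shows that \eqref{eq:samples} with $d=rc$ is also the cost of testing independence in an $r\times c$ table that is not too elongated. Throughout, $\epsilon>0$ and $\alpha\in(0,1)$ are arbitrary but fixed.

\section{Related Works}
After \citet{GR17} and \citet{Shef18}, work on locally private testing has mostly concerned rates. For $\epsilon\le1$ and constant error probabilities, goodness of fit takes $\Theta(d^{3/2}/(\gamma\epsilon)^2)$ individuals with private coins and $\Theta(d/(\gamma\epsilon)^2)$ with public coins, and the same holds for independence in square tables with $d$ cells \citep{ACFT19,ACFST21}. Sequential interaction does not improve the public coin rate \citep{AJM20,BB20,ACLST20}. These bounds leave constants unspecified, so they do not detect the gain from interaction that we prove.

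The test closest to ours is that of \citet{BB20}, which builds on \citet{BRS23}: one group estimates the departure from the null, and a second group privately measures the inner product of the true departure with a clipped version of that estimate. \StopGOF{} follows this plan. To reach the optimal constant we use the unary encoding of \citet{WBLJ17}, make the second group small, and replace clipping by stopping times. Our Lemma~\ref{lem:jensen} is a pointwise form of the convexity argument in the lower bound of \citet{BB20}, with a prior in the style of \citet{Pan08}.

Exact optimality results are known for other local tasks. \citet{KOV16} reduced mechanism design to staircase mechanisms, and \citet{GNCI26} compute optimal ones for two simple hypotheses. \citet{YB18} analyzed subset selection for distribution estimation. \citet{Ste24} developed local likelihood expansions for sequentially interactive protocols and efficient two step estimators of a scalar parameter. We use all of staircase mechanisms, subset selection and likelihood expansions below.

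Outside privacy, choosing experiments by a max-min game goes back to \citet{Che59}, and second order expansions of the Type II error to \citet{Str62}. \citet{KNM20} studied how adaptivity affects lower order terms in testing against finitely many alternatives.

\section{Preliminaries}
Each of $n$ individuals holds a value $x_i\in[d]$, where $d\ge2$. Two datasets are \emph{neighboring} if they differ in one entry.

\begin{definition}[\citealp{DMNS06}]
An algorithm $\cM$ is $\epsilon$-differentially private (DP) if $\Pr[\cM(x)\in O]\le e^\epsilon\Pr[\cM(x')\in O]$ for all neighboring $x,x'$ and all events $O$.
\end{definition}

We use the fully interactive local model \citep{JMNR19}, which contains the model used by \citet{GR17}.

\begin{definition}
A \emph{protocol} first publishes a random coin $U$, independent of the data. At each of finitely many steps it uses $U$ and the earlier messages to select an individual $i$ and a randomized map, and individual $i$ publishes the output of the map on $x_i$. The \emph{transcript} consists of $U$ and all messages. The protocol is \emph{$\epsilon$-LDP} if its transcript is $\epsilon$-DP. It is \emph{noninteractive} if each individual speaks once, using a map that does not depend on other messages.
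\end{definition}

A \emph{test} is an $\epsilon$-LDP protocol together with a decision computed from the transcript. We write $a=e^\epsilon-1$, $\cT=\{\Delta\in\R^d:\one\tp\Delta=0\}$, and $\Pi=I_d-\frac1d\one\one\tp$ for the projection onto $\cT$. The Euclidean norm is $|\cdot|$. For $A\subseteq[d]$, the vector $\one_A$ is its indicator and $v(A)=\one_A\tp v$.

\section{Hypothesis Tests in the Local Model}
The data $X_1,\dots,X_n$ are i.i.d.\ with law $p$, and we test $\nullhyp:p=p^0$, where $p^0$ has positive entries. Given a norm $\|\cdot\|$ on $\cT$, the optimal Type II error is
$$
\delta_n(\gamma)=\inf\ \sup_{p:\,\|p-p^0\|\ge\gamma}\Pr\nolimits_p[\text{fail to reject}],
$$
where the infimum is over tests with Type I error at most $\alpha$. Restricting to noninteractive tests defines $\delta^\NI_n(\gamma)$. We write $\Pr_0$ and $\E_0$ for probability and expectation under $\nullhyp$.

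\subsection{Prior Local Private Chi-Square Tests}
We recall the result to be improved, for the two mechanisms that performed best in that work.

\begin{theorem}[\citealp{GR17}]
\label{thm:GR}
Let $p=p^0+\Delta/\sqrt n$ with $\Delta\in\cT$. The statistics of \emph{\texttt{LocalExpGOF}} and \emph{\texttt{LocalBitFlipGOF}} converge in distribution to $\chi^2_{d-1}(\lambda)$, with $\lambda$ equal respectively to
$$
\frac{a^2}{a+d}\sum_{j=1}^d\frac{\Delta_j^2}{1+ap^0_j}
\qquad\text{and}\qquad
\Delta\tp\left(\mathrm{Diag}(p^0)-p^0(p^0)\tp+\frac{I_d}{4\sinh^2(\epsilon/4)}\right)^{-1}\Delta .
$$
\end{theorem}

\subsection{Likelihood Ratios of Local Protocols}
To compare all protocols at once, we use the standard factorization of their likelihoods. Let
$$
\cG=\{g\in\R^d_{>0}: g\tp p^0=1,\ g_x\le e^\epsilon g_y\text{ for all }x,y\}\subseteq[e^{-\epsilon},e^\epsilon]^d .
$$

\begin{lemma}
\label{lem:factor}
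For every $\epsilon$-LDP protocol there are functions $g_1,\dots,g_n\in\cG$ of the transcript such that its likelihood ratio with respect to $\nullhyp$ is $L(p)=\prod_ig_i\tp p$. Under $\nullhyp$ and given the transcript, the $X_i$ are independent, and $X_i=x$ with probability $p^0_xg_{i,x}$. If these vectors are recomputed after every message, then a message from individual $i$ alters only $g_i$.
\end{lemma}
\begin{proof}
Take the density of each message with respect to the output law of the selected map on a draw from $p^0$. Let $f_i(x)$ be the product of these densities over the messages of individual $i$ when $x_i=x$. The transcript has density $\prod_if_i(x_i)$, and privacy gives $f_i(x)\le e^\epsilon f_i(y)$ almost surely. Put $g_i=f_i/(f_i\tp p^0)$ and apply Bayes' rule.
\end{proof}

In particular $\E_0g_i=\one$. In a noninteractive protocol, under $\nullhyp$ and given $U$, the $g_i$ are independent with mean $\one$. Define the compact convex set of \emph{information matrices}
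$$
\cJ=\left\{\E[\Pi gg\tp\Pi]: g\text{ is a random element of }\cG\text{ with }\E g=\one\right\}.
$$
By Carath\'eodory's theorem, each $J\in\cJ$ comes from a law with finitely many atoms $g$, of masses $m_g$. Let $\cM_J$ be the randomizer that on input $x$ outputs $g$ with probability $m_gg_x$. It is $\epsilon$-DP, its output is the vector $g_i$ of Lemma~\ref{lem:factor}, and under $\nullhyp$ this output has law $(m_g)$.

Each $g\in\cG$ is a multiple of $\one+at$ with $t\in[0,1]^d$, and hence a convex combination of the vectors $(\one+a\one_A)/(1+ap^0(A))$. By Jensen's inequality, every $J\in\cJ$ therefore satisfies $J\preceq J_\theta$ for one of the staircase matrices
\begin{equation}
J_\theta=\sum_{A\subseteq[d]}\theta_A\frac{a^2\,\Pi\one_A\one_A\tp\Pi}{1+ap^0(A)}\in\cJ,
\qquad\theta\ge0,\quad\sum_A\theta_A(\one+a\one_A)=\one .
\label{eq:stair}
\end{equation}

\begin{lemma}
\label{lem:expand}
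Fix $d$ and $p^0$. Let $S_n=n^{-1/2}\sum_i\Pi g_i$ and $J_n=n^{-1}\sum_i\Pi g_ig_i\tp\Pi$. Uniformly over protocols and transcripts,
\begin{equation}
\ln L(p^0+\Delta/\sqrt n)=\Delta\tp S_n-\tfrac12\Delta\tp J_n\Delta+O(|\Delta|^3/\sqrt n).
\label{eq:expand}
\end{equation}
Further, under $\nullhyp$ we have $S_n=O_P(1)$ and $\mathrm{dist}(J_n,\cJ)=O_P(n^{-1/2})$.
\end{lemma}
\begin{proof}
The expansion is Taylor's theorem, since $g_i\tp p\ge e^{-\epsilon}$. For $\Delta\in\cT$, the variable $\Delta\tp S_n$ is the conditional expectation of $n^{-1/2}\sum_i\Delta_{X_i}/p^0_{X_i}$ given the transcript, so its second moment is bounded.

Let $\bar g$ be the average of the $g_i$. The map $\Pi$ is injective on $\{v:v\tp p^0=0\}$ and sends $\bar g-\one$ to $S_n/\sqrt n$, so $|\bar g-\one|=O_P(n^{-1/2})$. The set $\cG$ contains a ball of some radius $r_0>0$ about $\one$ in the hyperplane $g\tp p^0=1$. Let $t=|\bar g-\one|/r_0$. If $t=0$ then $J_n\in\cJ$. Otherwise, mix the empirical law of the $g_i$ with an atom of mass $t/(1+t)$ at $\one-(\bar g-\one)/t\in\cG$. The mixture has mean $\one$, and its information matrix is within $O(t)$ of $J_n$.
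\end{proof}

\section{Local Private Goodness of Fit Tests in Fixed Dimension}
In this section $d$, $p^0$ and the norm are fixed. The letter $u$ ranges over $\{u\in\cT:\|u\|=1\}$, and $\nu$ over probability laws on this sphere. By the minimax theorem we may define
$$
h(\nu)=\max_{J\in\cJ}\E_\nu[u\tp Ju],\qquad
\kappa=\max_{J\in\cJ}\min_uu\tp Ju=\min_\nu h(\nu).
$$
Equal weights on the singletons in \eqref{eq:stair} show that $\kappa>0$. Call $J\in\cJ$ \emph{optimal} if $\min_uu\tp Ju=\kappa$, and fix an optimal $J^\star$. Let $\cV=\{\nu:h(\nu)=\kappa\}$ be the set of least favorable priors, and let
$$
F(s)=\max_{\nu\in\cV}\E_\nu[u\tp s]=\max_{\nu\in\cV}\E_\nu|u\tp s|,\qquad s\in\cT .
$$
The two expressions agree because moving mass from $u$ to $-u$ does not change $h$. Thus $F$ is a nonzero seminorm. Finally, let $G\sim\mathrm N(0,J^\star)$ and let $q$ be the $1-\alpha$ quantile of $F(G)/\sqrt\kappa$. As $G$ is nondegenerate on $\cT$, the distribution function of $F(G)$ is continuous and strictly increasing on $[0,\infty)$.

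\begin{theorem}
\label{thm:main}
Let $n\gamma^2\to\infty$ and $n\gamma^4\to0$, and put $\lambda=\kappa n\gamma^2$. Then
$$
\ln\delta_n(\gamma)=-\lambda/2+q\sqrt\lambda+o(\sqrt\lambda).
$$
Equivalently, the optimal power over all $\epsilon$-LDP tests is $\Phi(\sqrt\lambda-q+o(1))$. Two rounds suffice to attain it.
\end{theorem}

We write $\rho=\gamma\sqrt n$, which is $\|\Delta\|$ in the notation of Theorem~\ref{thm:GR} and may grow arbitrarily slowly. Since $\rho^2/\sqrt n\to0$, \eqref{eq:expand} gives, uniformly in $u$,
\begin{equation}
\ln L(p^0+\gamma u)=-\frac\lambda2+\rho\,(\Psi_n(u)+o(1)),\qquad
\Psi_n(u)=u\tp S_n-\frac\rho2(u\tp J_nu-\kappa).
\label{eq:psi}
\end{equation}

\subsection{Goodness of Fit Test with Two Rounds}
By \eqref{eq:psi}, a change of order $1/\rho$ in $J_n$ matters as much as all the sampling noise in $S_n$. A small second group can therefore be used to add information in the directions that the noise of the first group happened to favor. This is done in Algorithm~\ref{alg:adapt}.

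\begin{algorithm}[h]
\caption{Two Round Local DP GOF Test: \AdaptGOF}
\label{alg:adapt}
\begin{algorithmic}
\REQUIRE $(x_1,\dots,x_n)$, $\epsilon$, $\gamma$, $\delta<1$, $\nullhyp:p=p^0$.
\STATE Let $n_2=\lceil n/\sqrt\rho\rceil$, $n_1=n-n_2$ and $\eta=n_2/n$.
\STATE Collect $g_i=\cM_{J^\star}(x_i)$ for $i\le n_1$, and set $s=n^{-1/2}\sum_{i\le n_1}\Pi g_i$.
\STATE Choose $J'\in\cJ$ to minimize $\max_u\{u\tp s-\frac{\eta\rho}2(u\tp J'u-\kappa)\}$.
\STATE Collect $g_i=\cM_{J'}(x_i)$ for $i>n_1$.
\STATE {\bf if} $\max_u\prod_{i=1}^ng_i\tp(p^0+\gamma u)>\delta$, Decision $\gets$ Reject.
\STATE {\bf else} Decision $\gets$ Fail to Reject.
\ENSURE Decision
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:adapt}
\emph{\AdaptGOF} is $\epsilon$-LDP. In the setting of Theorem~\ref{thm:main}, let $\ln\delta=-\lambda/2+q'\sqrt\lambda$ with $q'>q$ fixed. For all large $n$, its Type I error is at most $\alpha$ and its Type II error is at most $\delta$.
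\end{theorem}
\begin{proof}
Each individual uses one $\epsilon$-DP randomizer, which gives privacy. For large $n$ all the points $p^0+\gamma u$ lie in the simplex. If the test fails to reject, then $\ln L\le\ln\delta<0$ at these points. The function $\ln L$ is concave and vanishes at $p^0$, so $L(p)\le\delta$ whenever $\|p-p^0\|\ge\gamma$. The Type II error at such a $p$ is $\E_0[L(p);\text{fail to reject}]\le\delta$.

By the minimax theorem, the minimum that defines $J'$ equals $F_{\eta\rho}(s)$, where
$$
F_t(s)=\max_\nu\left\{\E_\nu[u\tp s]-\tfrac t2(h(\nu)-\kappa)\right\}\ge F(s).
$$
A maximizer $\nu_t$ has $h(\nu_t)-\kappa=O(1/t)$, so its weak limit points as $t\to\infty$ lie in $\cV$. Hence $F_t$ decreases to $F$, and by Dini's theorem it does so uniformly on compact sets.

Under $\nullhyp$ we have $s\stackrel D\to G$, $S_n-s=O_P(\sqrt\eta)$, and $J_n=(1-\eta)J^\star+\eta J'+O_P(n^{-1/2})$. Since $u\tp J^\star u\ge\kappa$, $\eta\to0$ and $\eta\rho\to\infty$,
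$$
\max_u\Psi_n(u)\le F_{\eta\rho}(s)+o_P(1)=F(s)+o_P(1).
$$
By \eqref{eq:psi}, the limit superior of the Type I error is at most $\Pr[F(G)\ge q'\sqrt\kappa]<\alpha$.
\end{proof}

\subsection{Lower Bound for Fully Interactive Tests}
We first show that a powerful test can only fail to reject when $\Psi_n$ is small in every direction.

\begin{lemma}
\label{lem:necessary}
Suppose that, along a subsequence, level $\alpha$ tests have Type II error at most $\delta=\exp(-\lambda/2+q'\sqrt\lambda)$. Then along it, $\liminf\Pr_0[\max_u\Psi_n(u)\le t]\ge1-\alpha$ for every $t>q'\sqrt\kappa$.
\end{lemma}
\begin{proof}
For each $u$, a change of measure gives
$$
\Pr\nolimits_0\left[\text{fail to reject and }L(p^0+\gamma u)>\delta e^{\sqrt\rho}\right]\le e^{-\sqrt\rho}.
$$
Take a union bound over a $\rho^{-2}$-net of the sphere, which has $\rho^{O(1)}$ points. By \eqref{eq:psi}, with probability at least $1-\alpha-o(1)$ we have $\Psi_n\le q'\sqrt\kappa+o(1)$ on the net. The Lipschitz constant of $\Psi_n$ is $O_P(\rho)$, so the bound extends to the sphere with error $o_P(1)$.
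\end{proof}

Let $V\subseteq\cT$ be the span of the supports of the priors in $\cV$. Then $F(s)$ depends only on the projection of $s$ onto $V$. The next lemma shows in particular that $q$ does not depend on the choice of $J^\star$.

\begin{lemma}
\label{lem:unique}
Every optimal $J$ satisfies $Jv=J^\star v$ for all $v\in V$.
\end{lemma}
\begin{proof}
For $\nu\in\cV$ we have $\kappa\le\E_\nu[u\tp Ju]\le h(\nu)=\kappa$, so $u\tp Ju=\kappa$ on the support of $\nu$. For such a $u$, choose $y\in\cT$ with $y\tp u=1$ and $|y\tp v|\le\|v\|$ for all $v\in\cT$. The matrix $J-\kappa yy\tp$ is positive semidefinite and its quadratic form vanishes at $u$. Thus $Ju=\kappa y$, which does not depend on $J$.
\end{proof}

Under interaction $S_n$ need not be asymptotically normal. However, on the event that the information ends at a prescribed value, its law is dominated by a normal law. The proof, by a stopping argument, is in the appendix.

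\begin{lemma}
\label{lem:dominate}
Project $S_n$ and $J_n$ onto $V$, and suppose that $(S_n,J_n)\stackrel D\to(S,J)$ under $\nullhyp$ for some sequence of $\epsilon$-LDP protocols. For every positive semidefinite $\Sigma$ on $V$ and every closed $O\subseteq V$,
$$
\Pr[J=\Sigma,\ S\in O]\le\Pr[\mathrm N(0,\Sigma)\in O].
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:adapt} is the upper bound. For the lower bound, we show that the hypothesis of Lemma~\ref{lem:necessary} forces $q'\ge q$. By Lemma~\ref{lem:expand} we may pass to a subsequence on which $(S_n,J_n)\stackrel D\to(S,J)$, with $J\in\cJ$ almost surely. The same lemma gives $\E_\nu[u\tp J_nu]\le\kappa+O_P(n^{-1/2})$ uniformly over $\nu\in\cV$. Averaging $\Psi_n$ over such priors, and separately over the pairs $\pm u$, we get
$$
\max_u\Psi_n(u)\ge F(S_n)-o_P(1),\qquad
\max_u\Psi_n(u)\ge\frac\rho2\left(\kappa-\min_uu\tp J_nu\right).
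$$
Lemma~\ref{lem:necessary} and the portmanteau theorem show that, for every $\xi>0$, with probability at least $1-\alpha$ both $F(S)\le q'\sqrt\kappa+\xi$ and $\min_uu\tp Ju\ge\kappa-\xi$. Letting $\xi\to0$ and applying Lemmas~\ref{lem:unique} and~\ref{lem:dominate},
$$
1-\alpha\le\Pr[J\text{ is optimal},\ F(S)\le q'\sqrt\kappa]\le\Pr[F(G)\le q'\sqrt\kappa].
$$
So $q'\ge q$. The statement about power follows from $\ln(1-\Phi(z))=-z^2/2+O(\ln z)$.
\end{proof}

\subsection{Comparison of Noncentral Parameters and Penalties}
We now evaluate the constants for the uniform null and the Euclidean norm, the case in which \citet{GR17} compared their tests. The proof is in the appendix.

\begin{theorem}
\label{thm:uniform}
Let $p^0=\one/d$ and $\|\cdot\|=|\cdot|$, and put $q^\NI=(\chi^2_{d-1,1-\alpha})^{1/2}$.
\begin{enumerate}
\item We have $\kappa=\max_{1\le k<d}\kappa_k$, where $\displaystyle\kappa_k=\frac d{d-1}\cdot\frac{a^2k(d-k)}{(d+ak)^2}$.
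\item In the setting of Theorem~\ref{thm:main}, $\ln\delta_n^\NI(\gamma)=-\lambda/2+q^\NI\sqrt\lambda+o(\sqrt\lambda)$.
\item We have $q<q^\NI$ for all $d\ge3$. As $d\to\infty$, $q\to1$, whereas $q^\NI\sim\sqrt d$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:GR}, the coefficient of $|\Delta|^2$ is $\kappa_1$ for the exponential mechanism and less than $4\sinh^2(\epsilon/4)$ for bit flipping. As $d\to\infty$, $\kappa_1\to0$ and $\kappa\to\sinh^2(\epsilon/2)$, which exceeds the limit for bit flipping by the factor $\cosh^2(\epsilon/4)$. For $d=400$ and $\epsilon=4$, the two earlier coefficients are about $5.6$ and $5.4$, while $\kappa\approx13.2$. This gain comes from subset selection alone. The gain in the penalty requires interaction.

\section{Local Private Goodness of Fit Tests in High Dimension}
From now on the norm is $\ell_1$, the distance satisfies $0<\gamma\le1/2$, and
$$
\kappa_\infty=\sinh^2(\epsilon/2),\qquad\lambda=\kappa_\infty n\gamma^2/d .
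$$
The letter $C$ denotes constants that depend only on $\epsilon$ and $\alpha$. The following finite sample result implies \eqref{eq:samples}.

\begin{theorem}
\label{thm:high}
Let $d\ge C$. For every null $p^0$ and every $\lambda\ge C$, a two round test gives
$$
\ln\delta_n(\gamma)\le-\lambda/2+C\left(\sqrt{\lambda\ln\lambda}+\lambda/\sqrt d\right).
$$
For the uniform null and every $\lambda$, we have $\ln\delta_n(\gamma)\ge-\lambda/2-C(1+\lambda/\sqrt d)$.
\end{theorem}

\subsection{Goodness of Fit Test with Stopped Counts}
Let $w=1/(e^\epsilon+1)$ and $b=1/2-w$. On input $x$, the unary encoding $\cM_{\rm ue}$ of \citet{WBLJ17} outputs $d$ independent bits, where bit $j$ has mean $w+b\cdot1\{x=j\}$. It is $\epsilon$-DP because $(1-w)/w=e^\epsilon$.

Algorithm~\ref{alg:stop} freezes each centered count when it becomes large. The frozen counts are bounded, so a second group can measure their inner product with $p$ accurately. We include a tolerance $K$, which is needed for independence testing, and here we allow $p^0$ to have zero entries.

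\begin{algorithm}[h]
\caption{Two Round Local DP GOF Test: \StopGOF}
\label{alg:stop}
\begin{algorithmic}
\REQUIRE $(x_1,\dots,x_n)$, $\epsilon$, $\alpha$, $0<\eta\le1/4$, $K\ge1$, $\nullhyp:p=p^0$.
\STATE Let $n_2=\lceil\eta n\rceil$, $n_1=n-n_2$, $R=\sqrt K+\sqrt{\ln(3/(\alpha\eta))}$ and $\sigma^2=R^2n_1/(b^2n_2)$.
\STATE Collect $Y_i=\cM_{\rm ue}(x_i)$ for $i\le n_1$, and set $W_j(t)=\sum_{i\le t}(Y_{ij}-w-bp^0_j)$.
\STATE Let $\tau_j$ be the first $t$ with $|W_j(t)|\ge R\sqrt{n_1}$, or $n_1$ if there is none. Set $W_j=W_j(\tau_j)$.
\STATE For $i>n_1$, collect a sign $\xi_i\in\{-1,1\}$ with mean $bW_{x_i}/(R\sqrt{n_1})$.
\STATE Set $\mathrm T=\frac{R\sqrt{n_1}}{bn_2}\sum_{i>n_1}\xi_i-W\tp p^0$.
\STATE {\bf if} $\sum_j(n_1/\tau_j-1)>\eta d$ or $\mathrm T>K+\sqrt{2(\sigma^2+K)/\alpha}$, Decision $\gets$ Reject.
\STATE {\bf else} Decision $\gets$ Fail to Reject.
\ENSURE Decision
\end{algorithmic}
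\end{algorithm}

\begin{theorem}
\label{thm:stop}
Suppose that $n\ge1/\eta$ and $\max_jp^0_j\le\eta$. Then \emph{\StopGOF} is $\epsilon$-LDP, and it rejects with probability at most $\alpha$ whenever $n|p-p^0|^2\le K$. Further, for every $p$,
$$
\ln\Pr\nolimits_p[\text{fail to reject}]\le-(1-C\eta)\frac{\kappa_\infty n\|p-p^0\|_1^2}{2d}+C\,\frac{K+\ln(1/\eta)}\eta .
$$
\end{theorem}
\begin{proof}
We have $|W_j|\le2R\sqrt{n_1}$, so each sign has mean at most $2b=\tanh(\epsilon/2)$ in absolute value. This gives privacy. Put $\Delta=p-p^0$. Given the first round, $\mathrm T$ has mean $W\tp\Delta$, and by Hoeffding's lemma it is subgaussian with variance proxy $\sigma^2$.

\emph{Type I error.} Suppose $n|\Delta|^2\le K$, and let $R_0=R-\sqrt K\ge1$. The mean of $W_j(t)$ is $bt\Delta_j$, which is at most $\sqrt{Kn_1}$ in absolute value. Hoeffding's maximal inequality gives
$$
\E[n_1/\tau_j-1]=\int_1^\infty\Pr[\tau_j<n_1/y]\,dy\le\int_1^\infty2e^{-2R_0^2y}\,dy\le\alpha\eta/2 .
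$$
By Markov's inequality, the first rejection condition has probability at most $\alpha/2$. Next,
$$
W\tp\Delta=b\sum_j\tau_j\Delta_j^2+\sum_{i\le n_1}\ \sum_{j:\tau_j\ge i}\Delta_j(Y_{ij}-\E Y_{ij}).
$$
The first term is at most $K$. The second is a martingale with variance at most $K$, because $\mathrm{Var}(v\tp Y_i)\le|v|^2$ for all $v$. It is uncorrelated with $\mathrm T-W\tp\Delta$. By Chebyshev's inequality, the second rejection condition has probability at most $\alpha/2$.

\emph{Type II error.} We may assume that $\eta$ is below a small constant, as otherwise the claim is trivial. Let $\mu=b/(w(1-w))$, so that $w(1-w)\mu^2=\kappa_\infty$. Define
$$
\Lambda(y)=\ln(1-w+we^{-y})+wy,\qquad
\varphi(y)=\frac{\Lambda'(y)}{w(1-w)}=\frac{1-e^{-y}}{1-w+we^{-y}} .
$$
Conditioning on the input shows that one report $Y$ satisfies, for all $y\in\R^d$,
$$
\E_pe^{-y\tp(Y-w\one)}=e^{\sum_j\Lambda(y_j)}\Big(1-b\sum_jp_j\varphi(y_j)\Big).
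$$
Take $y_j=\mu\Delta_j$ on a set $A$ and $y_j=0$ elsewhere. Then $b\Delta_j\varphi(y_j)=y_j\Lambda'(y_j)$, so $\ln(1+t)\le t$ gives
$$
\ln\E_pe^{-y\tp(Y-w\one-bp^0)}\le\sum_{j\in A}\left[\Lambda(y_j)-y_j\Lambda'(y_j)+bp^0_j(y_j-\varphi(y_j))\right].
$$
We have $\Lambda''(t)\ge w(1-w)e^{-|t|}$, and hence
$$
y_j\Lambda'(y_j)-\Lambda(y_j)=\int_0^{y_j}t\Lambda''(t)\,dt\ge\tfrac12\kappa_\infty\Delta_j^2e^{-\mu|\Delta_j|}\qquad(j\in A).
$$
Also $|y_j-\varphi(y_j)|\le C\Delta_j^2$, because $\varphi(0)=0$, $\varphi'(0)=1$ and $|y_j|\le\mu$. The $j$th bracket is therefore at most $-f_j$, where $f_j=\frac12(1-C\eta)\kappa_\infty\Delta_j^2e^{-\mu|\Delta_j|}$.

Apply this to report $i$ with $A=\{j:\tau_j\ge i\}$, a set determined by the earlier reports. Iterating over $i$ gives $\E_p\exp(-\mu W\tp\Delta+\sum_j\tau_jf_j)\le1$, and so
\begin{equation}
\E_p\exp\Big(-\mu\mathrm T-\mu^2\sigma^2/2+\sum_j\tau_jf_j\Big)\le1 .
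\label{eq:super}
\end{equation}
Suppose the test fails to reject. Since $|\Delta_j|\le1$, $\|\Delta\|_1\le2$ and $\eta d\ge1$,
$$
\sum_je^{\mu|\Delta_j|}\frac{n_1}{\tau_j}\le d+2e^\mu+e^\mu\eta d\le(1+C\eta)d .
$$
The Cauchy--Schwarz inequality and $n_1\ge(1-2\eta)n$ now give $\sum_j\tau_jf_j\ge(1-C\eta)\kappa_\infty n\|\Delta\|_1^2/(2d)$. On the same event, $\mu\mathrm T+\mu^2\sigma^2/2\le CR^2/\eta$. Markov's inequality applied to \eqref{eq:super} completes the proof.
\end{proof}

\subsection{Lower Bounds with and without Interaction}
Let $p^0=\one/d$ and $0<\gamma'\le1$. For $z$ uniform on $\{-1,1\}^d$, put $p^z=p^0+\gamma'\Pi z/d$ and $\bar z=\one\tp z/d$. Note that $\|p^z-p^0\|_1=\gamma'(1-\bar z^2)$.

\begin{lemma}
\label{lem:jensen}
Let $\cE=-\cE$ be a nonempty set of sign vectors $z$ for which $p^z$ is a probability vector. For every level $\alpha$ test there is a $z\in\cE$ at which the Type II error is at least
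$$
(1-\alpha)\exp\left(-\frac{1+C/\sqrt d}{\Pr[z\in\cE]}\cdot\frac{\kappa_\infty n\gamma'^2}{2d}\right).
$$
\end{lemma}
\begin{proof}
The entries of $g\in\cG$ have average $1$ and lie in an interval $[m,e^\epsilon m]$. Hence $|g-\one|^2/d\le(e^\epsilon m-1)(1-m)\le\kappa_\infty$. Thus
\begin{equation}
L(p^z)=\prod_i(1+v_i\tp z),\qquad v_i=\gamma'(g_i-\one)/d,\qquad|v_i|^2\le\kappa_\infty\gamma'^2/d .
\label{eq:v}
\end{equation}
We have $\ln(1+t)\ge t-t^2/2-C|t|^3$ when $1+t\ge e^{-\epsilon}$. By symmetry of $\cE$ and Khintchine's inequality, every transcript satisfies
$$
\E_z[\ln L(p^z)\mid z\in\cE]\ge-\frac1{\Pr[z\in\cE]}\sum_i\left(\tfrac12|v_i|^2+C|v_i|^3\right).
$$
By Jensen's inequality, $\E_z[L(p^z)\mid z\in\cE]$ is at least the exponential in the statement. Integrate this under $\nullhyp$ over the event that the test fails to reject.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
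For the upper bound take $\eta=\sqrt{(\ln\lambda)/\lambda}+d^{-1/2}$ and $K=1$. Split category $j$ into $1+\lfloor p^0_j/\eta\rfloor$ parts, and let each individual choose a part of their category uniformly. This preserves $\ell_1$ distances and privacy. It leaves at most $d+1/\eta\le(1+\eta)d$ categories, each with null probability at most $\eta$. Now apply Theorem~\ref{thm:stop}.

For the lower bound apply Lemma~\ref{lem:jensen} with
\begin{equation}
\gamma'=\gamma/(1-d^{-1/2}),\qquad\cE=\{z:|\bar z|\le d^{-1/4}\}.
\label{eq:prior}
\end{equation}
Here $\Pr[z\in\cE]\ge1-d^{-1/2}$. For large $d$, each $p^z$ with $z\in\cE$ is a probability vector at distance at least $\gamma$ from $p^0$.
\end{proof}

In Theorem~\ref{thm:uniform} interaction affects only the second order term. When $d$ is large compared with $\lambda$, it changes the leading term. Let
$$
c_0=\max_{x>0}\frac1x\left(\ln(1+x)-\frac x{1+x}\right)=0.2162\ldots
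$$

\begin{theorem}
\label{thm:NI}
Let the null be uniform, let $d\to\infty$, and let $n$ and $\gamma$ vary so that $\lambda\to\lambda_0\in[1,\infty)$. Then
$$
\liminf\ \ln\delta_n^\NI(\gamma)\ge-c_0\lambda_0/2-C\sqrt{\lambda_0}.
$$
\end{theorem}

The proof is in the appendix. Together with Theorem~\ref{thm:high}, it shows that as $d\to\infty$ and then $\delta\to0$, the ratio of the noninteractive to the two round sample complexity has limit inferior at least $1/c_0>4.6$.

\section{Local Private Independence Tests}
Now each individual holds a cell of an $r\times c$ table, and $d=rc$. The null hypothesis is that $p=\pi^{(1)}(\pi^{(2)})\tp$ for unknown marginals. Let $\delta^{\rm IND}_n(\gamma)$ be the optimal worst case Type II error over tables at $\ell_1$ distance at least $\gamma$ from every product distribution, among tests with level $\alpha$ at every product distribution. Algorithm~\ref{alg:ind} reduces this problem to goodness of fit with one more round.

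\begin{algorithm}[h]
\caption{Local DP IND Test: \StopIND}
\label{alg:ind}
\begin{algorithmic}
\REQUIRE $(x_1,\dots,x_n)$, $\epsilon$, $\alpha$, $\eta$, $K$.
\STATE Let $\lceil\eta n\rceil$ individuals report their row with $\cM_{\rm ue}$, and $\lceil\eta n\rceil$ others their column.
\STATE Project the unbiased linear estimates of the marginals onto the simplex, to get $\hat\pi^{(1)},\hat\pi^{(2)}$.
\STATE Split row $i$ into $1+\lfloor\eta r\hat\pi^{(1)}_i\rfloor$ parts and column $j$ into $1+\lfloor\eta c\hat\pi^{(2)}_j\rfloor$ parts.
\STATE Each remaining individual picks a part of their row and of their column, uniformly and independently.
\STATE Run \StopGOF{} on these individuals, at level $\alpha/2$, with $p^0$ the split version of $\hat\pi^{(1)}(\hat\pi^{(2)})\tp$.
\ENSURE The decision of \StopGOF
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\emph{\StopIND} is $\epsilon$-LDP. If $\min(r,c)\to\infty$ and $\lambda/(r/c+c/r)\to\infty$, then
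$$
\ln\delta^{\rm IND}_n(\gamma)=-(1+o(1))\lambda/2 .
$$
\end{theorem}
\begin{proof}
Each individual again sends one $\epsilon$-DP message. Fix a small $\eta>0$. Splitting preserves product structure and $\ell_1$ distances, and does not increase Euclidean distances. The split table has at most $(1+\eta)^2d$ cells. The split estimates of the marginals have entries, and hence squared Euclidean norms, at most $1/(\eta r)$ and $1/(\eta c)$. In particular $\max p^0\le\eta$ for large $d$.

Let $e_1,e_2$ be the Euclidean errors of the estimated marginals. By Markov's inequality, with probability at least $1-\alpha/2$ both $e_1^2\le Cr/(\eta n)$ and $e_2^2\le Cc/(\eta n)$. On this event, if the table is a product, its split version $p$ satisfies
$$
n|p-p^0|^2\le n\left(\frac{e_1}{\sqrt{\eta c}}+\frac{e_2}{\sqrt{\eta r}}+e_1e_2\right)^2\le\frac C{\eta^2}\left(\frac rc+\frac cr\right),
$$
where we used $rc/n\le C$. Take $K$ to be the right hand side. By Theorem~\ref{thm:stop} the test has level $\alpha$. Under an alternative, $\|p-p^0\|_1\ge\gamma$ whatever the estimates are. The logarithm of the Type II error is then at most $-(1-C\eta)\lambda/2+o(\lambda)$.

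For the lower bound, regard $z$ as an $r\times c$ matrix. Let $\gamma'=(1+\eta)\gamma$, and let $\cE$ be the set where $|\bar z|\le d^{-1/4}$ and $\|z\|_{\rm op}\le C(\sqrt r+\sqrt c)$. This set is symmetric, and its probability tends to $1$ \citep[Theorem 4.4.5]{Ver18}. We claim that eventually every $p^z$ with $z\in\cE$ is an alternative.

Suppose that $\pi^{(1)}(\pi^{(2)})\tp$ is within $\gamma$ of $p^z$. Then its marginals are within $3\gamma$ of uniform. Fix $t\ge1$, and delete the rows with $|r\pi^{(1)}_i-1|>t\gamma$ and the columns with $|c\pi^{(2)}_j-1|>t\gamma$. At most a fraction $6/t$ of the cells is lost. On the remaining block, $\pi^{(1)}(\pi^{(2)})\tp-\one\one\tp/d$ has rank at most $2$ and entries bounded by $3t^2\gamma/d$. Its inner product with $z$ over the block is therefore at most $3\sqrt2\,t^2\gamma\|z\|_{\rm op}/\sqrt d=o(\gamma)$. Pairing with $z$ over the block gives
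$$
\|p^z-\pi^{(1)}(\pi^{(2)})\tp\|_1\ge\gamma'(1-6/t)-o(\gamma),
$$
which exceeds $\gamma$ if $t$ is a large enough constant. This contradiction proves the claim. Lemma~\ref{lem:jensen} now gives $\ln\delta_n^{\rm IND}(\gamma)\ge-(1+\eta)^2(1+o(1))\lambda/2$. Let $\eta\to0$ in both bounds.
\end{proof}

\section{Conclusion}
We have identified the optimal noncentral parameter and the optimal penalty for locally private goodness of fit testing, and the leading constant of the sample complexity in high dimension. For goodness of fit, one short additional round achieves at this precision everything that full interaction can, and at the uniform null it achieves strictly more than public coins.

Our results concern a fixed level and a Type II error that tends to zero. They do not give the exact optimal power at a fixed noncentral parameter. We have not proved a matching upper bound for Theorem~\ref{thm:NI}. Finally, \StopGOF{} runs in time linear in the size of the reports, but we do not claim that the optimization problems in \AdaptGOF{} can be solved in time polynomial in $d$.

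\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
Fix $\eta>0$. Recompute $J_n$ after every message, and halt the protocol as soon as the largest eigenvalue of $J_n-\Sigma$ on $V$ is at least $\eta$. Let $H_n\in\{0,1\}$ indicate that this happens. The halted protocol is again $\epsilon$-LDP, and we denote its quantities by $g_i',S_n',J_n'$. A message alters only one of the $g_i$, so $J_n'\preceq\Sigma+(\eta+O(1/n))I$.

We first show that the information cannot return to $\Sigma$ after a halt. If $H_n=1$, let $v\in V$ be a top unit eigenvector of $J_n'-\Sigma$, and otherwise let $v=0$. Convexity of the square gives
$$
v\tp J_nv\ge v\tp J_n'v+\frac2n\sum_i(v\tp g_i')(v\tp g_i-v\tp g_i').
$$
By Lemma~\ref{lem:factor}, the sum is the conditional expectation, given the full transcript, of
$$
\sum_i(v\tp g_i')\left(v_{X_i}/p^0_{X_i}-v\tp g_i'\right).
$$
Given the halted transcript, these summands are bounded, centered and independent, again by Lemma~\ref{lem:factor}. So the sum is $O_P(\sqrt n)$.

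Pass to a subsequence on which $(S_n,J_n,S_n',J_n',H_n)$ converges in distribution to $(S,J,S',J',H)$. Almost surely, $H=1$ implies that $J-\Sigma$ has an eigenvalue at least $\eta$, and $H=0$ implies $(S',J')=(S,J)$. Hence $(S',J')=(S,\Sigma)$ on the event $J=\Sigma$. Also $J'\preceq\Sigma+\eta I$ almost surely.

Likelihood ratios have mean one, so \eqref{eq:expand} gives $\E_0\exp(\Delta\tp S_n'-\frac12\Delta\tp J_n'\Delta)\to1$ for every $\Delta\in V$. As $J_n'$ is bounded, the same statement at $2\Delta$ bounds the second moments of these exponentials. By uniform integrability,
$$
\E\exp\left(\Delta\tp S'-\tfrac12\Delta\tp J'\Delta\right)=1 .
$$
Let $Z$ be an independent standard normal vector in $V$. The last identity says that $S'+(\Sigma+\eta I-J')^{1/2}Z$ has the moment generating function of $\mathrm N(0,\Sigma+\eta I)$. On the event $J=\Sigma$, this vector is $S+\sqrt\eta Z$. For every bounded continuous $f\ge0$, therefore,
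$$
\E[f(S+\sqrt\eta Z);J=\Sigma]\le\E f(\mathrm N(0,\Sigma+\eta I)).
$$
Let $\eta\to0$, and then let $f$ decrease to the indicator of $O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Part 1.} Set $\kappa_0=\kappa_d=0$. In \eqref{eq:stair}, the numbers $\theta_A(1+a|A|/d)$ sum to one and
$$
\tr J_\theta=(d-1)\sum_A\theta_A(1+a|A|/d)\,\kappa_{|A|}.
$$
Fix $k$ maximizing $\kappa_k$. Then $\tr J\le(d-1)\kappa_k$ on $\cJ$, so $\kappa\le\kappa_k$. Subset selection, which puts equal weight on all sets of size $k$, has $J_\theta=\kappa_k\Pi$ by symmetry. Thus $\kappa=\kappa_k$ and $J^\star=\kappa\Pi$.

\emph{Part 2.} If every individual uses $\cM_{J^\star}$, then $\max_u\Psi_n(u)=|S_n|+o_P(1)$. The decision rule of Algorithm~\ref{alg:adapt} then gives the upper bound, as in Theorem~\ref{thm:adapt}.

Conversely, let noninteractive tests satisfy the hypothesis of Lemma~\ref{lem:necessary}, and let $t>q'\sqrt\kappa$. Conditional independence gives $J_n=\bar J_n+O_P(n^{-1/2})$, where $\bar J_n=\E_0[J_n\mid U]\in\cJ$. Define
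$$
B_n=t\Pi+\tfrac\rho2(\bar J_n-\kappa\Pi),\qquad
\mathcal K(B)=\{s\in\cT:u\tp s\le u\tp Bu\text{ for all }u\}.
$$
Lemma~\ref{lem:necessary}, applied with a slightly smaller $t$, shows that $\liminf\Pr_0[S_n\in\mathcal K(B_n)]\ge1-\alpha$. For each $n$, fix a value of $U$ at which the conditional probability is at least its average.

The set $\mathcal K(B_n)$ is then nonempty for large $n$, and using $\pm u$ shows that $B_n\succeq0$. Also $\tr B_n\le(d-1)t$. So $B_n\to B$ along a subsequence, and $\bar J_n\to\kappa\Pi$. The Lindeberg central limit theorem gives $S_n\stackrel D\to G$ at the fixed coins. The set $\{(s,B):s\in\mathcal K(B)\}$ is closed, so $\Pr[G\in\mathcal K(B)]\ge1-\alpha$.

The same set is convex. Marginals of log-concave functions are log-concave \citep{Pre73}, so $B\mapsto\Pr[G\in\mathcal K(B)]$ is log-concave. It is also invariant under orthogonal conjugation on $\cT$. Averaging $B$ over the cyclic shifts of an eigenbasis gives $\Pi\,\tr B/(d-1)\preceq t\Pi$. Hence $\Pr[|G|\le t]\ge1-\alpha$, and $q'\ge q^\NI$.

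\emph{Part 3.} We always have $F(s)\le|s|$. Equality at $s\ne0$ means that the point mass at $s/|s|$ lies in $\cV$, and so $s\tp Js\le\kappa|s|^2$ for all $J\in\cJ$. Take $|A|=k$ and $\theta_A=\theta_{[d]\setminus A}=1/(a+2)$. This $J_\theta$ has rank one, with eigenvalue
$$
\kappa\cdot\frac{(d-1)(d+ak)}{d+a(d-k)}>\kappa\qquad(d\ge3).
$$
So $F(s)<|s|$ on a nonempty open cone, which gives $q<q^\NI$.

For any $s\in\cT$ there is an orthonormal basis of $\cT$ whose elements all have inner product $|s|/\sqrt{d-1}$ with $s$. The uniform law on this basis lies in $\cV$, by the trace bound. Thus $F(s)\ge|s|/\sqrt{d-1}$.

We prove a matching bound as $d\to\infty$. The smooth function $x(1-x)/(1+ax)^2$ is unimodal on $[0,1]$, with maximum at $1/(a+2)$. So $k=d/(a+2)+O(1)$ and $\kappa-\kappa_{k+1}=O(d^{-2})$. In particular, $2\le k\le d-2$ for large $d$.

Let $\nu\in\cV$ and $\Gamma=\E_\nu[uu\tp]$. Subset selection solves the linear program $\max_\theta\tr(\Gamma J_\theta)$, whose value is $\kappa$. By duality there is a $y$ with $\one\tp y=\kappa$ and
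\begin{equation}
\frac{a^2\one_A\tp\Gamma\one_A}{1+a|A|/d}\le y\tp(\one+a\one_A)\quad\text{for all }A,\text{ with equality if }|A|=k .
\label{eq:dual}
\end{equation}
Let $i,i',j,j'$ be distinct. Apply the equality to the four sets formed from $k-2$ other fixed elements, one of $i,i'$, and one of $j,j'$. The alternating sum gives $\Gamma_{ij}-\Gamma_{i'j}-\Gamma_{ij'}+\Gamma_{i'j'}=0$. It follows that $t_i=(\Gamma_{ij}+\Gamma_{il}-\Gamma_{jl})/2$ does not depend on the distinct $j,l\ne i$, and that $\Gamma_{ij}=t_i+t_j$ off the diagonal. As $\Gamma=\Pi\Gamma\Pi$ and $\tr\Gamma=1$, we can write
$$
\Gamma=\Pi\left(\frac{I_d}{d-1}+\mathrm{Diag}(e)\right)\Pi,\qquad\one\tp e=0 .
$$
Put $b_l=a^2(d-2l)/(d+al)$. For $|A|=l$, inequality \eqref{eq:dual} reads
$$
\kappa_l(1+al/d)+b_l\,e(A)\le\kappa(1+al/d)+a\,(\Pi y)(A).
$$
Equality for $l=k$ forces $a\Pi y=b_ke$. Since $b_k-b_{k+1}$ is positive and of order $1/d$, the case $l=k+1$ gives $-e(A)\le C/d$ for all sets of size $k+1$.

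The negative of the sum of the $l$ smallest entries of $e$ is concave in $l$, vanishes at $l=0$ and $l=d$, and has maximum $\|e\|_1/2$. It is therefore at least $\min(l/d,1-l/d)\|e\|_1/2$. Taking $l=k+1$ shows $\|e\|_1\le C/d$. By Cauchy--Schwarz, $(\E_\nu[u\tp s])^2\le s\tp\Gamma s$, and so
$$
\frac{|s|^2}{d-1}\le F(s)^2\le\frac{|s|^2}{d-1}+\frac{C\|s\|_\infty^2}d .
$$
For $s=G/\sqrt\kappa\sim\mathrm N(0,\Pi)$, both bounds tend to $1$ in probability. Hence $q\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NI}]
Use the prior \eqref{eq:prior} and the vectors $v_i$ of \eqref{eq:v}. The worst case Type II error is at least
$$
\E_0[\bar L;\text{fail to reject}],\qquad\text{where }\bar L=\E_z[L(p^z);z\in\cE].
$$
We work under $\nullhyp$ and condition on $U$. All estimates are uniform in $U$, and constants in $O(\cdot)$ may depend on $\lambda_0$.

Note that $n\to\infty$. The $v_i$ are independent and centered, with $|v_i|^2\le\lambda'/n$ for some $\lambda'\to\lambda_0$, and $\|v_i\|_\infty^2=O(1/(nd))$. Define
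$$
s=\sum_iv_i,\qquad M=\sum_i\E[v_iv_i\tp],\qquad\psi(y)=s\tp y-\tfrac12y\tp My .
$$
Then $\tr M\le\lambda'$, $M_{jj}=O(1/d)$, and $\sum_lM_{jl}^2\le M_{jj}\tr M=O(1/d)$.

By Khintchine's inequality, $\sum_i\E|v_i\tp z|^3=O(n^{-1/2})$ and
$$
\E\Big(\sum_i(v_i\tp z)^2-z\tp Mz\Big)^2\le\sum_i\E(v_i\tp z)^4=O(1/n).
$$
So $\ln L(p^z)=\psi(z)+o_P(1)$ on $\cE$, jointly over $z$ and the transcript. Fix $K$, and choose a smooth $f$ with $0\le f\le\exp$, with $f=\exp$ on $(-\infty,K]$, and with $f$ and its first three derivatives bounded. Then $\bar L\ge\E_zf(\psi(z))-o_P(1)$.

We replace $z$ by $Z\sim\mathrm N(0,I_d)$ using Lindeberg's method. Let $\tilde\psi$ be $\psi$ with every $y_j^2$ replaced by $1$. Then $\tilde\psi(z)=\psi(z)$ and $\E(\tilde\psi(Z)-\psi(Z))^2=O(1/d)$. The function $\tilde\psi$ is affine in $y_j$, with slope $s_j-\sum_{l\ne j}M_{jl}y_l$. When the $y_l$ are independent signs or standard normals, this slope is subgaussian with variance proxy $O(1/d)$, so its third absolute moment is $O(d^{-3/2})$. Exchange the coordinates one at a time and expand $f$ to third order. The first two moments of $z_j$ and $Z_j$ agree, so
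$$
\E\left|\E_zf(\psi(z))-\E_Zf(\psi(Z))\right|=O(d^{-1/2}).
$$
Further, $\E_Zf(\psi(Z))\ge\E_Ze^{\psi(Z)}-e^{-K}\E_Ze^{2\psi(Z)}$, where $\E_Ze^{2\psi(Z)}\le e^{2|s|^2}$ and $\E|s|^2\le\lambda'$. Since $K$ was arbitrary,
$$
\bar L\ge\E_Ze^{\psi(Z)}-o_P(1)=e^{Q/2}-o_P(1),\qquad Q=s\tp(I+M)^{-1}s-\ln\det(I+M).
$$
If $m_1,\dots,m_d$ are the eigenvalues of $M$, then
$$
\E Q=-\sum_j\left(\ln(1+m_j)-\frac{m_j}{1+m_j}\right)\ge-c_0\lambda',
$$
and expanding $s=\sum_iv_i$ in the quadratic form gives
$$
\mathrm{Var}\,Q\le\sum_i\E|v_i|^4+2\sum_j\frac{m_j^2}{(1+m_j)^2}\le2\lambda_0+o(1).
$$
By Chebyshev's inequality, $Q\ge-c_0\lambda_0-C\sqrt{\lambda_0}$ outside an event of probability at most $(1-\alpha)/2$, for large $d$. The test fails to reject with probability at least $1-\alpha$. Hence its worst case Type II error is at least
$$
\frac{1-\alpha}2\exp\left(-\frac{c_0\lambda_0}2-C\sqrt{\lambda_0}\right)-o(1).
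$$
As $\lambda_0\ge1$, the factor $(1-\alpha)/2$ can be absorbed into $C$.
\end{proof}

\end{document}
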